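\documentclass[12pt]{article}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\hG}{\widehat{G}_1}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hL}{\widehat{\Lambda}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\bf A Short Proof of the Asymptotic Properties of a\\
Cumulative Incidence Estimator for Biobank Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Biobank participants enter follow-up at different ages, some of them after the disease of interest has been diagnosed. Gorfine, Zucker and Shoham proposed a cumulative incidence function (CIF) estimator that uses these prevalent cases, and stated that it is uniformly strongly consistent and asymptotically Gaussian. We give a short proof built on one integration by parts and one second-moment inequality. It uses neither functional differentiation nor the asymptotic theory of the Kaplan-Meier estimator, and it allows the at-risk probability to vanish at the minimum recruitment age. Consistency is obtained under the original assumptions. Weak convergence is obtained in every model satisfying those assumptions in which it is true: apart from a degenerate case, it holds if and only if Woodroofe's integrability condition does.
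\end{abstract}

{\bf keywords:} Delayed entry, Duhamel equation, Illness-death model, Left truncation, Weak convergence.

\section{Introduction}

This paper concerns the large-sample behavior of an estimator of disease incidence designed for biobank cohorts. In the underlying illness-death model, a person dies at age $T_2$ and is diagnosed either at an earlier age $T_1$ or never, in which case $T_1=\infty$. Neither variable has an atom at a finite age. The minimum recruitment age is $c_L$, only people who are alive at their recruitment age are sampled, and follow-up is used up to an age $\tau>c_L$. As in Section 2.2 of \citet{gzs2024}, hereafter GZS, the target is the conditional cumulative incidence function (CIF)
$$
G_1(t)=\Pr(T_1\le t,\ T_2\le\tau \mid T_2>c_L),\qquad t\in[0,\tau].
$$

GZS introduced an estimator $\hG$ that makes use of diagnoses preceding recruitment. Their Theorem 1 asserts uniform almost-sure consistency and weak convergence of $\sqrt n(\hG-G_1)$ to a Gaussian process. For consistency, they appeal to the corresponding result for the Kaplan-Meier estimator. For weak convergence, they write $\hG$ as a composition of four maps, find the Hadamard derivative of each, and apply the functional delta method. Both arguments need the at-risk probability to be bounded away from zero. When the recruitment age is continuously distributed, however, this probability tends to zero at $c_L$. According to \citet[Section 2.3]{zg2026}, the journal version \citep{gzs2025} proves consistency and an asymptotic representation for a truncated form of the estimator, and leaves the extension to $\hG$ itself as a conjecture.

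The same boundary problem is familiar for the product-limit estimator under left truncation. \citet{woodroofe1985} identified the integrability condition that governs the $\sqrt n$ rate; see also \citet{keiding1990}, and \citet{lai1991} for a modified estimator. Without censoring or a second event time, \citet{he1998} proved a strong law for product-limit integrals, and \citet{stute2008} proved a central limit theorem under Woodroofe's condition through a long series of $V$-statistic approximations. \citet{sanchez2005} allowed censoring and covariates under other integrability conditions. Recently, \citet{mao2026} used a finite-sample identity to linearize the Aalen-Johansen estimator at a fixed time, without delayed entry.

Our proof combines several known ideas. We regard the onset age as a mark attached to the death, and use the mark-specific hazard of \citet{huang1998}. The estimation error then has an exact expression, a form of the Duhamel equation \citep{aalen1978,gill1990}. Its integrand is the centered function of \citet{efron1990}, which \citet{akritas2000} applied to Kaplan-Meier integrals. Almost-sure convergence comes from the reversed supermartingale device of \citet{stute1993} and \citet{gill1994}.

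The saving is that the remainder in the linearization is a single explicit integral. One second-moment inequality shows that it is negligible, and the same estimates give tightness through the Cauchy-Schwarz inequality. The estimator is never modified near $c_L$. The argument also shows that the weak convergence assertion of GZS is false without Woodroofe's condition, so no proof can dispense with that condition.

\section{The CIF Estimator}

For subject $i$, let $R_i$ be the recruitment age and $C_i$ the censoring age. Put $V_{1i}=T_{1i}\wedge T_{2i}\wedge C_i$, $V_{2i}=T_{2i}\wedge C_i$ and $\delta_{ki}=I(V_{ki}=T_{ki})$, $k=1,2$. These four variables and $R_i$ are recorded for $n$ independent subjects. Write
$$
Y_i(v)=I(R_i\le v\le V_{2i}),\qquad Y(v)=\sum_{i=1}^nY_i(v),\qquad y(v)=\E\, Y_i(v).
$$
Let $P$ be the law of $(T_1,T_2)$ given $T_2>c_L$, and let $S(v)=1-F_2(v)=P(T_2>v)$. We work under Assumptions A.1--A.3 of GZS, which are listed in Appendix 1. They imply that $S(\tau)>0$ and that $y>0$ on $(c_L,\tau]$. With $\hS$ denoting the Kaplan-Meier estimator of $S$ based on the risk-set sizes $Y$, the estimator is
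$$
\hG(t)=\sum_{i=1}^n\delta_{1i}\delta_{2i}\,I(V_{1i}\le t,\ V_{2i}\le\tau)\,\frac{\hS(V_{2i}-)}{Y(V_{2i})}.
$$

\subsection{The Onset Age as a Mark}

Let $\cX=[0,\infty]\times(c_L,\tau]$, with points $(u,v)$ standing for onset age and death age. Integrals are over $\cX$ unless indicated otherwise, and functions of $v$ are regarded as functions on $\cX$. If the death of subject $i$ is observed by age $\tau$, then $T_{1i}$ is known too, and we let $N_i$ be the unit mass at $(T_{1i},T_{2i})$. Otherwise $N_i=0$. Define
$$
d\Lambda=\frac{dP}{S},\qquad d\hL=\frac{\sum_{i=1}^n dN_i}{Y},\qquad dM_i=dN_i-Y_i\,d\Lambda .
$$
The measure $\Lambda$ has finite total mass $L=-\log S(\tau)$, and $\hL$ puts no mass where $Y=0$. Write $\hS_-(v)=\hS(v-)$. The Kaplan-Meier estimator is determined by
\begin{equation}\label{km}
\hS(c_L)=1,\qquad d\hS(v)=-\hS_-(v)\,\hL([0,\infty],dv).
\end{equation}
For measurable $\varphi:\cX\to[0,1]$, set
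$$
\theta(\varphi)=\int\varphi\, S\,d\Lambda,\qquad \widehat\theta(\varphi)=\int\varphi\,\hS_-\,d\hL .
$$
The choice $\varphi_t(u,v)=I(u\le t)$ gives $G_1(t)$ and $\hG(t)$. The choice $\varphi(u,v)=I(v<w)$ gives $1-S(w)$ and $1-\hS_-(w)$.

\subsection{An Exact Error Representation}

Center $\varphi$ at its mean among the survivors, by defining
$$
m(v)=\frac1{S(v)}\int_{[0,\infty]\times(v,\tau]}\varphi\,dP,\qquad h(u,v)=\varphi(u,v)-m(v).
$$
Then $0\le m\le1$, $|h|\le1$, $m(c_L)=\theta(\varphi)$ and $m(\tau)=0$. The function $m$ is continuous and of bounded variation, and the quotient rule gives $dm(v)=-\int_{u\in[0,\infty]} h(u,v)\,\Lambda(du,dv)$. Integration by parts and (\ref{km}) yield
$$
-\theta(\varphi)=\int_{c_L}^\tau\hS_-\,dm+\int_{c_L}^\tau m\,d\hS
=-\int\hS_-\,h\,d\Lambda-\int\hS_-\,m\,d\hL .
$$
Adding $\widehat\theta(\varphi)$ to both sides, we obtain, in every sample,
\begin{equation}\label{id}
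\widehat\theta(\varphi)-\theta(\varphi)=\int\hS_-\,h\,d(\hL-\Lambda).
\end{equation}

Write $h_t$ for the function $h$ belonging to $\varphi_t$, and let $K=S/y$. With $F_R$ denoting the distribution function of the recruitment age before truncation, Woodroofe's condition reads
\begin{equation}\label{W}
\int_{c_L}^\tau\frac{dF_2(v)}{F_R(v)}<\infty .
\end{equation}
The three parts of the following theorem are derived from (\ref{id}) in Appendices 1, 2 and 3, respectively.

\begin{theorem}\label{thm}
Suppose that Assumptions A.1--A.3 hold, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] $\sup_{t\in[0,\tau]}|\hG(t)-G_1(t)|\to0$ almost surely.
\item[(b)] If (\ref{W}) holds, then $\sqrt n(\hG-G_1)$ converges weakly in $\ell^\infty[0,\tau]$ to a tight mean-zero Gaussian process with covariance $\int Kh_sh_t\,dP$. Moreover, for each $t$,
$$
\hG(t)-G_1(t)=\frac1n\sum_{i=1}^n\Psi_i(t)+o_P(n^{-1/2}),\qquad \Psi_i(t)=\int Kh_t\,dM_i .
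$$
\item[(c)] If (\ref{W}) fails and $G_1(\tau)>0$, then $\sqrt n\,|\hG(\tau)-G_1(\tau)|\to\infty$ in probability.
\end{enumerate}
\end{theorem}

Condition (\ref{W}) is absent from the statement in GZS, although it follows from the lower bound on $y$ that their proof uses. It does not follow from A.1--A.3. For example, it fails if $F_R$ is uniform on $[40,69]$ and $T_2$ has a density bounded away from zero just above $c_L=40$. When $G_1(\tau)=0$, both $G_1$ and $\hG$ vanish identically with probability one, and there is nothing to prove. Theorem \ref{thm} therefore gives each conclusion of GZS in all the cases in which it is true. Part (c) serves only to establish this point, and is not used for (a) or (b).

\section{Concluding Remarks}

The identity (\ref{id}) leads to consistency and weak convergence of the untruncated estimator, and it gives the influence function as one integral. The three terms in the Supplementary Material of GZS combine to this integral: in their notation, $\Omega^*_{1i}-\Omega^*_{3i}=\int K\varphi_t\,dM_i$ and $\Omega^*_{2i}=-\int Km\,dM_i$.

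Besides independent, identically distributed sampling and $S(\tau)>0$, the proofs use only two properties of the design. The first is that $N_i$ has compensator $Y_i\,d\Lambda$. The second is that $y$ is bounded away from zero on $[b,\tau]$ for every $b\in(c_L,\tau)$. With (\ref{W}) read as $\int y^{-1}d\Lambda<\infty$, the theorem thus allows dependence between $R_i$ and $C_i$, as when the censoring age is the recruitment age plus an independent follow-up time.

In the example with uniform recruitment, the integral (\ref{W}) diverges only logarithmically when $T_2$ has a bounded density, so part (c) need not be visible at practical sample sizes. The difficulty disappears if one conditions on survival to a fixed age $b>c_L$ and computes both $\hS$ and $\hG$ from the deaths after $b$. The same proof then applies on $(b,\tau]$, where the integrability condition is automatic.

\appendix

\section*{Appendix 1: Consistency Proof}

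The assumptions of GZS are as follows.
\begin{enumerate}
\item[A.1] The censoring age is independent of the onset and death ages.
\item[A.2] The recruitment age is independent of the onset age, and quasi-independent of the death and censoring ages.
\item[A.3] $y(\tau)>0$.
\end{enumerate}
As in the consistency calculation of GZS, A.1 and A.2 are understood jointly. That is, the vectors $(T_{1i},T_{2i},R_i,C_i)$ of the sampled subjects are independent with common law
\begin{equation}\label{law}
a^{-1}I(r\le v\wedge c)\,P(du,dv)\,dF_R(r)\,dF_C(c),
\end{equation}
where $F_C$ is the censoring distribution and $a$ is a normalizing constant. The minimum recruitment age $c_L$ is the left endpoint of the support of $F_R$. By (\ref{law}), $y(v)=a^{-1}F_R(v)S(v)\{1-F_C(v-)\}$. Hence A.3 gives $S(\tau)>0$ and
\begin{equation}\label{y}
0<y(\tau)F_R(v)\le y(v)\le a^{-1}F_R(v),\qquad c_L<v\le\tau .
\end{equation}
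In particular, (\ref{W}) is equivalent to the finiteness of $J=\int y^{-1}d\Lambda$.

\paragraph{A second-moment inequality.}
Let $\cF_v$ be the history that contains every $(R_i,C_i)$ from the outset and reveals $(T_{1i},T_{2i})$ at age $T_{2i}$. Both $Y$ and $\hS_-$ are predictable. By (\ref{law}), given $(R_i,C_i)$, the pair $(T_{1i},T_{2i})$ has law $P(\,\cdot\mid T_2\ge R_i)$, whose mark-specific hazard from age $R_i$ onward is $\Lambda$. Thus $N_i$ has compensator $Y_i\,d\Lambda$. Put $M=\sum_{i=1}^n M_i$. For predictable $H(u,v)$, the basic formulas for counting process integrals are
\begin{equation}\label{iso}
\E\int|H|\,dN_i=\E\int|H|\,Y_i\,d\Lambda,\qquad
\E\Big(\int H\,dM\Big)^2=\E\int H^2\,Y\,d\Lambda .
\end{equation}
The second holds whenever its right side is finite, and the integral is then a mean-zero martingale in its upper age limit; see \citet[Chapter VIII]{bremaud1981} and \citet[Chapters II--III]{abgk1993}.

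Now $d(\hL-\Lambda)$ equals $dM/Y$ where $Y>0$, and $-d\Lambda$ where $Y=0$. Apply (\ref{iso}) to the first part and the Cauchy-Schwarz inequality to the second. With $\kappa=4+2L$, this gives
\begin{equation}\label{key}
\E\Big\{\int H\,d(\hL-\Lambda)\Big\}^2
\le 2\,\E\int_{Y>0}\frac{H^2}{Y}\,d\Lambda+2L\,\E\int_{Y=0}H^2\,d\Lambda
\le\kappa\int\E\Big(\frac{H^2}{1+Y}\Big)d\Lambda .
\end{equation}
At each age, $Y$ is binomial with parameters $n$ and $y$, so
\begin{equation}\label{bin}
\E\Big(\frac1{1+Y}\Big)=\frac{1-(1-y)^{n+1}}{(n+1)y}\le\frac1{ny},\qquad
\E\Big(1-\frac{Y}{ny}\Big)^2\le\frac1{ny}.
\end{equation}
Consequently, whenever $|H|\le1$,
\begin{equation}\label{gam}
\E\Big\{\int H\,d(\hL-\Lambda)\Big\}^2\le\gamma_n:=\kappa\int\min\Big(1,\frac1{ny}\Big)d\Lambda ,
\end{equation}
and $\gamma_n\to0$ by dominated convergence.

\paragraph{A strong law for $\hL$.}
We claim that, for every measurable $f:\cX\to[0,1]$,
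\begin{equation}\label{sl}
A_n:=\int f\,d\hL\longrightarrow\int f\,d\Lambda\qquad\mbox{almost surely.}
\end{equation}
An observed death at the point $x\in\cX$, with $k$ subjects at risk, contributes $f(x)/k$ to $A_n$. Delete one of the $n$ subjects at random. The contribution becomes zero if we delete the subject who died, becomes $f(x)/(k-1)$ if we delete one of the other $k-1$ subjects at risk, and is otherwise unchanged. Its average is therefore
$$
\frac{f(x)}n\Big\{I(k>1)+\frac{n-k}{k}\Big\}\le\frac{f(x)}k .
$$
Let $\cE_n$ be the $\sigma$-field generated by the unordered sample of the first $n$ subjects together with the data of all later subjects. These $\sigma$-fields decrease, $A_n$ is bounded by $n$ and $\cE_n$-measurable, and the last display shows that $\E(A_{n-1}\mid\cE_n)\le A_n$. Thus $A_n$ is a reversed supermartingale, and such a sequence has an almost-sure limit in the extended real line \citep[Theorem II.2.3]{revuz1999}. By (\ref{gam}), the limit is $\int f\,d\Lambda$.

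\paragraph{Proof of part (a).}
We use P\'olya's lemma: if nondecreasing functions on a compact interval converge to a continuous function on a dense set containing the endpoints, then they converge uniformly. Fix $\varphi$ and put $W_n(w)=\int I(v\le w)\,h\,d(\hL-\Lambda)$. Apply (\ref{sl}) to $\varphi I(v\le w)$ and to $mI(v\le w)$, for $w$ in a countable dense set containing $c_L$ and $\tau$. Since $h=\varphi-m$, the lemma gives $\sup_w|W_n(w)|\to0$ almost surely. By (\ref{id}), and because $\hS$ is nonnegative and decreases from one,
$$
|\widehat\theta(\varphi)-\theta(\varphi)|
=\Big|\hS(\tau)W_n(\tau)-\int_{c_L}^\tau W_n\,d\hS\Big|
\le\sup_w|W_n(w)| .
$$
Hence $\hG(t)\to G_1(t)$ almost surely for each $t$. As $\hG$ is nondecreasing and $G_1$ is continuous, P\'olya's lemma makes the convergence uniform. \qed

\section*{Appendix 2: Asymptotic Normality Proof}

Both the linearization and the tightness rest on the predictable process
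$$
e_n=\hS_--\frac{KY}{n}=(\hS_--S)+S\Big(1-\frac{Y}{ny}\Big).
$$
We have $|\hS_--S|\le1$. Also, (\ref{id}) with $\varphi=I(v<w)$ and (\ref{gam}) give $\E\{\hS_-(w)-S(w)\}^2\le\gamma_n$. Since $e_n^2\le2(\hS_--S)^2+2\{1-Y/(ny)\}^2$, it follows from (\ref{bin}) that, at each age,
\begin{equation}\label{en}
\E\,e_n^2\le2\gamma_n+\frac2{ny},\qquad
\E\Big(\frac{n\,e_n^2}{1+Y}\Big)\le\frac4y .
\end{equation}

\paragraph{Linearization.}
Let $g:\cX\to[-1,1]$ be measurable with $\int g^2y^{-1}d\Lambda<\infty$. We show, without assuming (\ref{W}), that
\begin{equation}\label{lin}
\int\hS_-\,g\,d(\hL-\Lambda)=\frac1n\sum_{i=1}^n\int Kg\,dM_i+o_P(n^{-1/2}).
\end{equation}
Because $dM=Y\,d(\hL-\Lambda)$, the remainder is exactly $\rho_n=\int e_n\,g\,d(\hL-\Lambda)$. By (\ref{key}),
$$
n\,\E\rho_n^2\le\kappa\int g^2\,\E\Big(\frac{n\,e_n^2}{1+Y}\Big)d\Lambda ,
$$
and by (\ref{en}) the integrand is dominated by $4g^2/y$. On the event $Y<ny/2$, both $\hS_-$ and $KY/n$ lie in $[0,1]$, so $|e_n|\le1$. This event has probability at most $\exp(-ny^2/2)$ by Hoeffding's inequality. Hence, at each age,
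$$
\E\Big(\frac{n\,e_n^2}{1+Y}\Big)\le\frac2y\,\E\,e_n^2+n\exp(-ny^2/2)\longrightarrow0 .
$$
Dominated convergence gives $n\,\E\rho_n^2\to0$, which proves (\ref{lin}).

Assume from now on that (\ref{W}) holds, so that $J<\infty$. Then we may take $g=h_t$, and (\ref{id}) and (\ref{lin}) give the representation in part (b). The $\Psi_i$ are independent and identically distributed with mean zero. By (\ref{iso}) and polarization, their covariance is $\int K^2h_sh_t\,y\,d\Lambda=\int Kh_sh_t\,dP$, which is finite because $K^2y\le1/y$. The multivariate central limit theorem now gives the finite-dimensional limits of $Z_n=\sqrt n(\hG-G_1)$.

\paragraph{Tightness.}
By Theorem 18.14 of \citet{vdv1998}, a sequence $Z_n$ with finite-dimensional limits converges weakly to a tight limit in $\ell^\infty[0,\tau]$ if and only if, for all $\epsilon,\eta>0$, there is a finite partition $\{I_j\}$ of $[0,\tau]$ with
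\begin{equation}\label{tight}
\limsup_n\ \Pr\Big\{\max_j\sup_{s,t\in I_j}|Z_n(t)-Z_n(s)|\ge\epsilon\Big\}\le\eta .
\end{equation}
This property passes to sums, by taking a common refinement. Put $\xi_i(t)=\int\varphi_tK\,dN_i$, which has mean $G_1(t)$ by (\ref{iso}). Then
$$
Z_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\{\xi_i(t)-G_1(t)\}+D_n(t),\qquad
D_n(t)=\sqrt n\int\varphi_t\,e_n\,d\hL ,
$$
and it suffices to verify (\ref{tight}) for each of the two terms.

The first term is an ordinary weighted empirical process. The function $\xi_i$ is nondecreasing, and $N_i$ has at most one atom, so for $s<t$,
$$
\E\{\xi_i(t)-\xi_i(s)\}^2=\int I(s<u\le t)K^2y\,d\Lambda .
$$
The right side defines an atomless measure on $[0,\tau]$ of mass at most $J$. The class $\{\xi_i(t):t\in[0,\tau]\}$ is therefore covered by at most $1+J/\epsilon^2$ brackets $[\xi_i(s),\xi_i(t)]$ of $L_2$-size at most $\epsilon$. A class whose bracketing numbers satisfy $\int_0^1\{\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon<\infty$ is Donsker \citep[Theorem 19.5]{vdv1998}, so this term satisfies (\ref{tight}).

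For the second term, fix $\beta>0$ and partition $[0,\tau]$ into finitely many intervals $I_j$ such that the strips $B_j=I_j\times(c_L,\tau]$ have $\Lambda(B_j)<\beta$. By the Cauchy-Schwarz inequality,
$$
\max_j\sup_{s,t\in I_j}|D_n(t)-D_n(s)|^2\le\Big(n\int e_n^2\,d\hL\Big)\max_j\hL(B_j).
$$
By (\ref{sl}), the last factor is eventually below $\beta$, almost surely. By (\ref{iso}), (\ref{en}) and $n\gamma_n\le\kappa J$,
$$
\E\Big(n\int e_n^2\,d\hL\Big)\le n\int\E\,e_n^2\,d\Lambda\le2(\kappa L+1)J .
$$
Markov's inequality bounds the left side of (\ref{tight}) for $D_n$ by $2(\kappa L+1)J\beta/\epsilon^2$, which is at most $\eta$ for small $\beta$. This proves part (b). \qed

\section*{Appendix 3: Necessity of the Integrability Condition}

Suppose that $J=\infty$ and $G_1(\tau)>0$. Note that $G_1(\tau)\le1-S(\tau)<1$. The function $\varphi_\tau$ takes only the values $0$ and $1$, while its centering $m(v)$ tends to $G_1(\tau)$ as $v\downarrow c_L$. Hence $|h_\tau|$ is bounded away from zero for $v$ near $c_L$. By (\ref{y}), $1/y$ is bounded on $[b,\tau]$ for each $b\in(c_L,\tau)$, so the divergence of $J$ occurs at $c_L$. It follows that
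$$
\sigma_b^2=\int I(v>b)\,h_\tau^2\,S^2y^{-1}\,d\Lambda
$$
is finite and tends to infinity as $b\downarrow c_L$.

Fix $b$ with $\sigma_b>0$. Split the integral in (\ref{id}) at age $b$, and apply (\ref{lin}) with $g=h_\tau I(v>b)$. This gives
$$
Z_n(\tau)=U_n+\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_P(1),\qquad \psi_i=\int I(v>b)Kh_\tau\,dM_i ,
$$
where $U_n$ is $\cF_b$-measurable. Given $\cF_b$, the $\psi_i$ are independent, uniformly bounded and of mean zero. The conditional variance of $\psi_i$ depends only on the history of subject $i$, so these variances are independent and identically distributed, with mean $\sigma_b^2$. By the strong law and Lindeberg's theorem, the conditional distribution function of $n^{-1/2}\sum_i\psi_i$ converges almost surely to that of $N(0,\sigma_b^2)$. The convergence is uniform because the limit is continuous. The limiting density is at most $(2\pi\sigma_b^2)^{-1/2}$, so conditioning on $\cF_b$ gives, for every $x>0$,
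$$
\limsup_n\Pr\{|Z_n(\tau)|\le x\}
\le\limsup_n\Pr\Big\{\Big|U_n+\frac1{\sqrt n}\sum_{i=1}^n\psi_i\Big|\le x+1\Big\}
\le\frac{2(x+1)}{\sigma_b\sqrt{2\pi}} .
$$
Letting $b\downarrow c_L$ proves part (c). \qed

\end{document}
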